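\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{tikz}
\usetikzlibrary{arrows}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gt}{\tilde{\mathcal{G}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mt}{\tilde{\mathcal{M}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\scc}{\mathrm{sc}}
\newcommand{\doop}{\mathrm{do}}
\newcommand{\ot}{\leftarrow}
\newcommand{\oto}{\leftrightarrow}

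\tikzset{
  var/.style={circle,draw,thick,minimum size=21pt,inner sep=0pt},
  arr/.style={->,>=stealth',thick},
  biarr/.style={<->,>=stealth',thick}}

\title{A Short Proof of the Context Replacement Theorem\\ of Joint Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint Causal Inference (JCI) describes a system and the contexts in which it is
observed by one structural causal model. The framework rests on a theorem of
Mooij, Magliacane and Claassen: if the context is exogenous and not confounded
with the system, then the model of the context can be exchanged for any other
with the same distribution and the same separations. We give a short,
self-contained proof of this theorem in full generality, with cycles and latent
confounders, and for both $d$-separation and $\sigma$-separation. The original
proof modifies the conditioning set and reroutes paths by induction. We show
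that both steps can be dropped if one works with walks whose colliders lie in
the conditioning set. Our argument also shows that the separations given a
fixed set depend on the context graph only through its separations given the
context nodes in that set.
\end{abstract}

\noindent\textbf{Keywords:} causal discovery, Joint Causal Inference,
structural causal models, Markov equivalence, $\sigma$-separation

\section{Introduction}\label{sec:introduction}

When data from several contexts are pooled, the variables that describe the
context usually have causal relations of their own, in which the analyst has no
interest. Suppose, for instance, that blood pressure $X_1$ is recorded at
various doses $C_\gamma$ of a drug, in several hospitals $C_\alpha$ and seasons
$C_\beta$. Hospital and season are independent in the pooled data, and the dose
varies with both. It may be that both influence the dose, as in
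Figure~\ref{fig:example}(a), or that each shares a latent cause with it, as in
Figure~\ref{fig:example}(b). An analyst who only studies blood pressure would
like not to have to decide.

\begin{figure}[t]\centering
\begin{tikzpicture}
  \begin{scope}
    \node at (-2.5,1.9) {(a)};
    \draw[dotted] (-2.2,0.65) -- (2.2,0.65);
    \node[var] (A) at (-1.7,1.3) {$C_\alpha$};
    \node[var] (C) at (0,1.3) {$C_\gamma$};
    \node[var] (B) at (1.7,1.3) {$C_\beta$};
    \node[var] (X) at (0,0) {$X_1$};
    \draw[arr] (A) -- (C); \draw[arr] (B) -- (C); \draw[arr] (C) -- (X);
  \end{scope}
  \begin{scope}[xshift=6.5cm]
    \node at (-2.5,1.9) {(b)};
    \draw[dotted] (-2.2,0.65) -- (2.2,0.65);
    \node[var] (A) at (-1.7,1.3) {$C_\alpha$};
    \node[var] (C) at (0,1.3) {$C_\gamma$};
    \node[var] (B) at (1.7,1.3) {$C_\beta$};
    \node[var] (X) at (0,0) {$X_1$};
    \draw[biarr] (A) -- (C); \draw[biarr] (B) -- (C); \draw[arr] (C) -- (X);
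  \end{scope}
\end{tikzpicture}
\caption{Two graphs that differ only in their context graphs (above the dotted
line). The context graphs have the same separations, and hence so do the full
graphs.\label{fig:example}}
\end{figure}

The key result of the \emph{Joint Causal Inference (JCI)} framework of
\citet[Theorem~13]{MMC2020} says that no decision is needed. We call it the
\emph{context replacement theorem}. Its main assertion is that two causal
graphs have the same separations if they differ only among the context nodes,
all edges between context and system are directed towards the system, and the
two context graphs have the same separations.

The natural plan for a proof is to take an open path in one graph and to
exchange each of its context segments for a path in the other graph. The
obstacle is visible in Figure~\ref{fig:example}(a). The path
$C_\alpha\to C_\gamma\ot C_\beta$ is open given $X_1$, but the reason lies
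outside the context graph, so the hypothesis does not directly apply to it.
\citet{MMC2020} overcome this by trading the system nodes in the conditioning
set for suitable context nodes, and by repeatedly rerouting the path until such
a trade is possible.

In this paper we leave the conditioning set alone and make the path longer.
In the example, we pass to the walk
\[
  C_\alpha\to C_\gamma\to X_1\ot C_\gamma\ot C_\beta .
\]
Its context segments, $C_\alpha\to C_\gamma$ and $C_\gamma\ot C_\beta$, are open
in the context graph itself, and can be exchanged as they stand. Such walks are
a standard tool (see Section~\ref{sec:related}). Our contribution is the
observation that they remove the obstacle altogether. The entire graphical
argument, including a proof of the one fact about walks that it needs, consists
of Lemma~\ref{lem:walks} and Proposition~\ref{prop:exchange}.

Section~\ref{sec:background} fixes the notation and recalls the JCI
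assumptions. Section~\ref{sec:replace} states the theorem, gives the graphical
argument and compares it with earlier work, and Section~\ref{sec:conclusion}
concludes. The remaining verifications are in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

We use the definitions of \citet{MMC2020}, and recall here those that we need.

\subsection{Directed Mixed Graphs}

A \emph{directed mixed graph (DMG)} $\G$ has a finite node set $\V$, directed
edges $u\to v$ and bidirected edges $u\oto v$. Directed cycles are allowed, and
two nodes may be joined by several edges. We call $u$ the \emph{tail} of
$u\to v$; every other end of an edge carries an \emph{arrowhead}. The subgraph
induced by $W\subseteq\V$ is denoted $\G_W$. The set $\an_\G(Z)$ of
\emph{ancestors} of $Z\subseteq\V$ consists of the nodes with a directed path,
possibly of length zero, to a node in $Z$. The \emph{strongly-connected
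component} $\scc_\G(u)$ consists of the nodes $v$ such that $u$ and $v$ are
ancestors of each other.

A \emph{walk} is a sequence $\langle v_0,e_1,v_1,\dots,e_n,v_n\rangle$ with
$n\ge0$ in which each edge $e_r$ joins $v_{r-1}$ and $v_r$. It is a \emph{path}
if no node is repeated. An interior node $v_r$ ($0<r<n$) is a \emph{collider}
if $e_r$ and $e_{r+1}$ both have an arrowhead at $v_r$. All other nodes of the
walk are \emph{non-colliders}. If a node is repeated, these terms apply to each
occurrence separately.

\begin{definition}[$d$-separation and $\sigma$-separation]\label{def:sep}
A walk in $\G$ is \emph{$d$-open given $Z\subseteq\V$} if
\begin{enumerate}[(i)]
\item neither of its end nodes is in $Z$,
\item all its colliders are in $\an_\G(Z)$, and
\item none of its non-colliders is in $Z$.
\end{enumerate}
It is \emph{$\sigma$-open given $Z$} if it satisfies (i), (ii) and
\begin{enumerate}
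\item[(iii$'$)] no non-collider $u\in Z$ points, along the walk, to a neighbor
outside $\scc_\G(u)$.
\end{enumerate}
For either notion, two nodes are \emph{connected given $Z$} if there is an open
path between them. Sets $A,B\subseteq\V$ are \emph{separated given $Z$} if no
node of $A$ is connected given $Z$ to a node of $B$.
\end{definition}

From now on, one of the two notions is fixed, and we omit the prefix.
Self-cycles $u\to u$ lie on no path and do not affect ancestors, so we
disregard them when discussing separation.

\subsection{Structural Causal Models}

A \emph{structural causal model (SCM)} $\M$ has finitely many endogenous
variables $(Y_v)_{v\in\V}$, finitely many independent exogenous variables
$(E_j)_{j\in\J}$ with given distributions, and structural equations
\[
  Y_v=f_v\big(\bm Y_{\pa(v)\cap\V},\bm E_{\pa(v)\cap\J}\big),\qquad v\in\V,
\]
with measurable $f_v$ and given parent sets $\pa(v)\subseteq\V\cup\J$. We write
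$\pa(O)=\bigcup_{v\in O}\pa(v)$. The \emph{graph} $\G(\M)$ is the DMG on $\V$
that has $u\to v$ if $u\in\pa(v)$, and $u\oto v$ if $u\ne v$ have a common
parent in $\J$.

The SCM is \emph{simple} \citep[see also][]{BFPM2021} if every $O\subseteq\V$
has a measurable \emph{solution function} $\bm g_O$: for almost every $\bm e$
and for all $\bm y$,
\[
  \bm y_O=\bm f_O(\bm y,\bm e)
  \iff
  \bm y_O=\bm g_O\big(\bm y_{(\pa(O)\cap\V)\setminus O},\bm e_{\pa(O)\cap\J}\big).
\]
A simple SCM determines a distribution $\Prb_\M$ of its endogenous variables.
The \emph{perfect intervention} $\doop(T,\bm\xi_T)$ replaces the equation of
each $v\in T$ by $Y_v=\xi_v$, giving the SCM $\M_{\doop(T,\bm\xi_T)}$. Two SCMs
are \emph{observationally equivalent} if their solutions give the endogenous
variables the same distribution.

\subsection{JCI Assumptions}

In JCI, the endogenous variables are divided into \emph{system variables}
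$\bm X=(X_i)_{i\in\I}$ and \emph{context variables} $\bm C=(C_k)_{k\in\K}$. The
theorem involves three assumptions, for which we keep the original numbering.

\setcounter{assumption}{-1}
\begin{assumption}\label{ass:scm}
$\M$ is a simple SCM whose endogenous index set is the disjoint union
$\I\cup\K$.
\end{assumption}
\begin{assumption}\label{ass:exo}
$\G(\M)$ has no edge $i\to k$ with $i\in\I$ and $k\in\K$.
\end{assumption}
\begin{assumption}\label{ass:unconf}
$\G(\M)$ has no edge $i\oto k$ with $i\in\I$ and $k\in\K$.
\end{assumption}

The \emph{context graph} is the induced subgraph $\G(\M)_\K$. Deleting its edges
from $\G(\M)$ leaves the \emph{conditional system graph} $\G(\M)_{\doop(\K)}$.

\section{Replacing the Context Model}\label{sec:replace}

We can now state the context replacement theorem.

\begin{theorem}[\citealp{MMC2020}, Theorem 13]\label{thm:main}
Let $\M$ and $\Mt$ be SCMs with the same system and context variables, both
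satisfying Assumptions~\ref{ass:scm}, \ref{ass:exo} and \ref{ass:unconf}.
Suppose that each exogenous variable of $\M$ is also one of $\Mt$, with the
same distribution, and that each $i\in\I$ has the same parent set $\pa(i)$ and
mechanism $f_i$ in both models. Then:
\begin{enumerate}[(i)]
\item $\G(\M)_{\doop(\K)}=\G(\Mt)_{\doop(\K)}$.
\item If $\Prb_\M(\bm C)=\Prb_{\Mt}(\bm C)$, then $\M_{\doop(T,\bm\xi_T)}$ and
$\Mt_{\doop(T,\bm\xi_T)}$ are observationally equivalent for every
$T\subseteq\I$, possibly empty, and every value $\bm\xi_T$.
\item If $\G(\M)_\K$ and $\G(\Mt)_\K$ have the same separations, then so do
$\G(\M)$ and $\G(\Mt)$. This holds for $d$-separation and for
$\sigma$-separation.
\end{enumerate}
\end{theorem}
\begin{proof}
Statements (i) and (ii) are checked from the definitions in
Appendix~\ref{app:proofs}. By (i) and Assumptions~\ref{ass:exo} and
\ref{ass:unconf}, the graphs $\G(\M)$ and $\G(\Mt)$ have the form required in
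Proposition~\ref{prop:exchange} below. Applying it for every $Z$, and with the
two graphs in either order, gives (iii).
\end{proof}

\subsection{Tight Walks}

To handle both notions of separation at once, we turn the condition on
non-colliders into a condition on edges. Say that $u\to v$ is \emph{cut} by $Z$
if $u\in Z$ and, in the case of $\sigma$-separation, also $v\notin\scc_\G(u)$.
Bidirected edges are never cut. An interior node of a walk is a non-collider
exactly when it is the tail of one of its two edges. So
Definition~\ref{def:sep} says that \emph{a walk is open given $Z$ if and only if
its ends are outside $Z$, it uses no cut edge, and its colliders are in
$\an_\G(Z)$}. We call an open walk \emph{tight} if its colliders are in $Z$
itself.

\begin{lemma}\label{lem:walks}
Two nodes of a DMG $\G$ are connected given $Z$ if and only if there is a walk
between them that is tight given $Z$.
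\end{lemma}
\begin{proof}
Take an open path. For each collider $c\notin Z$, choose a shortest directed
path from $c$ to $Z$, ending in $z$ say, and replace $c$ by the detour
$c\to\dots\to z\ot\dots\ot c$. The new edges have their tails outside $Z$, so
they are not cut, and $z$ takes the place of $c$ as a collider. The result is a
tight walk.

Conversely, if there is a tight walk, then there is a shortest open walk
$\langle v_0,e_1,\dots,e_n,v_n\rangle$ with the same ends. We show that it is a
path. Suppose that $v_s=v_t$ with $s<t$, and delete the part in between. The
shorter walk has the same ends and no new edges, and only $v_s$ can be a new
collider. If it is, then $e_s$ and $e_{t+1}$ have arrowheads at $v_s=v_t$. Let
$r\in\{s,\dots,t\}$ be the least index for which $e_{r+1}$ has an arrowhead at
$v_r$. The original walk then contains $v_s\to\dots\to v_r$ (possibly with
$r=s$) and has a collider at $v_r$, so $v_s\in\an_\G(Z)$. Thus the shorter walk
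is open, a contradiction.
\end{proof}

\subsection{Exchanging Context Segments}

Unlike the ancestor condition, the requirement that colliders lie in $Z$ does
not refer to the rest of the graph. This lets us take a tight walk apart at the
boundary between context and system.

\begin{proposition}\label{prop:exchange}
Let $\G$ and $\Gt$ be DMGs on the disjoint union $\I\cup\K$ that differ only in
edges within $\K$, and in which every edge between $k\in\K$ and $i\in\I$ has
the form $k\to i$. Fix $Z\subseteq\I\cup\K$. Suppose that any two distinct
nodes that are connected given $Z\cap\K$ in $\G_\K$ are also connected given
$Z\cap\K$ in $\Gt_\K$. Then any two nodes that are connected given $Z$ in $\G$
are also connected given $Z$ in $\Gt$.
\end{proposition}
\begin{proof}
No directed edge leads from $\I$ to $\K$, so the strongly-connected components
of either graph are those of its induced subgraphs on $\I$ and on $\K$. Hence
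an edge with an end in $\I$ is cut by $Z$ in both graphs or in neither, and an
edge within $\K$ is cut by $Z$ exactly when it is cut by $Z\cap\K$ in the
corresponding context graph. An edge $k\to i$ is cut whenever $k\in Z$.

Let $a$ and $b$ be connected given $Z$ in $\G$, and let $\pi$ be a tight walk
between them (Lemma~\ref{lem:walks}). A \emph{segment} of $\pi$ is a maximal
subwalk, possibly a single node, that stays in $\K$. Each end of a segment is
\begin{equation}\label{eq:ends}
  \text{an end of the whole walk, or the tail of an edge $k\to i$ on it,}
  \tag{$*$}
\end{equation}
and therefore lies outside $Z$. The segment has no cut edge, and its colliders
are in $Z\cap\K$. So it is tight given $Z\cap\K$ in $\G_\K$. By the hypothesis
and Lemma~\ref{lem:walks}, its ends are also joined by a walk in $\Gt_\K$ that
is tight given $Z\cap\K$ (if the ends coincide, take the walk of length zero).

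Substitute such a walk for every segment. This gives a walk between $a$ and $b$
in $\Gt$ without cut edges. Each occurrence of a system node keeps its edges,
so the colliders in $\I$ are still in $Z$. The colliders in the interior of the
new segments are in $Z\cap\K$. The ends of the new segments still satisfy
\eqref{eq:ends}, so they are not colliders. The new walk is therefore tight
given $Z$, and Lemma~\ref{lem:walks} completes the proof.
\end{proof}

The proposition says more than Theorem~\ref{thm:main}(iii), since it treats one
conditioning set at a time. For example, JCI is often used with the context
graph replaced by a complete bidirected graph \citep[Assumption~3 of][]{MMC2020}.
By Proposition~\ref{prop:exchange}, this never creates a separation. It
preserves all separations given $Z$ as soon as the nodes of $\K\setminus Z$ are
pairwise connected given $Z\cap\K$ in the true context graph, whatever happens
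for other conditioning sets. We also obtain a one-sided form of the theorem,
together with its converse.

\begin{corollary}\label{cor:converse}
Let $\M$ and $\Mt$ be as in Theorem~\ref{thm:main}. Every separation of
$\G(\Mt)$ holds in $\G(\M)$ if and only if every separation of $\G(\Mt)_\K$
holds in $\G(\M)_\K$.
\end{corollary}
\begin{proof}
This is deduced from Proposition~\ref{prop:exchange} in
Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Related Work}\label{sec:related}

We now say which ingredients come from earlier work, and what has been removed.

\subsubsection{Earlier Proofs}

The only earlier proof of the full theorem that we know of is that of
\citet[Appendix~A.1]{MMC2020}. The plan of exchanging maximal context segments
is theirs, and our treatment of (i) and (ii) spells out their argument. For
(iii), they begin with a context path that is open given $Z$ in the full graph.
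They attach to it an auxiliary set $B$ of context nodes, which depends on the
path, and call a collider problematic if it is not an ancestor of
$(Z\cap\K)\cup B$. An induction removes these colliders one by one, each time
rerouting the walk, deleting repetitions and recomputing $B$. The hypothesis is
then applied with the conditioning set $(Z\cap\K)\cup B$, and a further
argument leads back to $Z$. That open walks can be shortened to open paths is
used there without proof.

Our proof has no auxiliary set, no induction over colliders and no change of
conditioning set. All of this is replaced by the detour in the first paragraph
of the proof of Lemma~\ref{lem:walks}. The second paragraph proves the
shortening step, which both arguments need.

When both graphs are directed acyclic graphs, (iii) also follows from the
characterization of Markov equivalence by skeletons and unshielded colliders
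\citep{VermaPearl1990}. For the attachment of a single sink, see
\citet[Lemma~8]{BS2026}. That characterization fails in the presence of
bidirected edges or cycles.

\subsubsection{Separation via Walks}

Lemma~\ref{lem:walks} is not new. Describing $d$-separation by walks with all
colliders in the conditioning set goes back at least to \citet{Shachter1998}
and \citet{Studeny1998}, and to \citet{Koster2002} for mixed graphs.
\citet[Section~4.3]{Zhao2024} compares this description with the one by paths,
and stresses the feature that we exploit, namely that it does not refer to the
ambient graph. The notion of $\sigma$-separation is due to \citet{FM2017}. It
is defined through what we call tight walks by \citet{FM2018,FM2019}; see also
\citet{FM2025}. Expressing the non-collider condition through the edges out of
$Z$ is familiar from the edge-deletion test for $d$-separation of
\citet{Darwiche2009}. Here it lets one proof of the lemma serve for both
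notions of separation.

\section{Conclusions and Discussion}\label{sec:conclusion}

We have proved the context replacement theorem from the definitions, with no
restriction on cycles, latent confounders or the notion of separation. The
reason that it holds is that a tight walk crosses between context and system
only at context nodes that are neither colliders nor conditioned on. The rest
of the walk therefore depends only on which context nodes are connected, and
not on how they are connected.

This also shows where Assumptions~\ref{ass:exo} and \ref{ass:unconf} enter.
Without them, a walk can reach the context through an arrowhead, property
\eqref{eq:ends} fails, and the edge marks at the ends of a segment start to
matter. \citet[Section~3.4]{MMC2020} give an example in which dropping
Assumption~\ref{ass:unconf} makes (iii) false. Their soundness and completeness
results for particular discovery algorithms are separate statements, which we
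have not revisited.

\appendix

\section{Proofs}\label{app:proofs}

This appendix contains the two arguments deferred from
Section~\ref{sec:replace}.

\subsection{Conditional System Graphs and Distributions}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
(i) By Assumptions~\ref{ass:exo} and \ref{ass:unconf}, an edge with an end in
$\I$ is either a directed edge into a system node or a bidirected edge between
two system nodes. Both kinds are determined by the sets $\pa(i)$, $i\in\I$,
which the two models share.

(ii) Put $O=\I\setminus T$ and $S=\pa(\I)\cap\J$. By Assumption~\ref{ass:exo},
the context equations contain no system variables, and the intervention does
not alter them. So $\bm C=\bm g_\K(\bm E_{\pa(\K)\cap\J})$ almost surely, both
in $\M$ and in $\M_{\doop(T,\bm\xi_T)}$. In the intervened model, $\bm C$ thus
has distribution $\Prb_\M(\bm C)$. It is independent of $\bm E_S$, because
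$\pa(\K)\cap S=\emptyset$ by Assumption~\ref{ass:unconf}. The remaining
equations are almost surely equivalent to
\[
  \bm X_T=\bm\xi_T,\qquad \bm X_O=\bm g_O(\bm\xi_T,\bm C,\bm E_S),
\]
where $\bm g_O$ ignores the arguments that are not parents of $O$. Hence the
distribution of $(\bm X_T,\bm X_O,\bm C)$ in $\M_{\doop(T,\bm\xi_T)}$ is the
image of $\Prb_\M(\bm C)\otimes\Prb(\bm E_S)$ under the map
\[
  (\bm c,\bm e_S)\mapsto\big(\bm\xi_T,\ \bm g_O(\bm\xi_T,\bm c,\bm e_S),\ \bm c\big).
\]
The equations for $O$ and the distribution of $\bm E_S$ are the same in $\Mt$,
so $\bm g_O$ is a solution function there as well. The same reasoning then
shows that the distribution in $\Mt_{\doop(T,\bm\xi_T)}$ is the image of
$\Prb_{\Mt}(\bm C)\otimes\Prb(\bm E_S)$ under the same map. The two images
agree if $\Prb_\M(\bm C)=\Prb_{\Mt}(\bm C)$.
\end{proof}

\subsection{The Converse}

\begin{proof}[Proof of Corollary~\ref{cor:converse}]
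The ``if'' part is Proposition~\ref{prop:exchange}, applied for every $Z$. For
the ``only if'' part, let $\G$ be either full graph and let $Z\subseteq\K$. It
suffices to show that two context nodes are connected given $Z$ in $\G$ exactly
when they are in $\G_\K$. A walk between context nodes that visits $\I$ has a
subwalk $k\to i_1\,\cdots\,i_m\ot k'$ with $i_1,\dots,i_m\in\I$. The first $i_r$
at which the next edge has an arrowhead is a collider outside $Z$, so the walk
is not tight. A walk that stays in $\K$ is tight in $\G$ exactly when it is
tight in $\G_\K$, since the same edges within $\K$ are cut in both. Now apply
Lemma~\ref{lem:walks}.
\end{proof}

\end{document}
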